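# ε-generalized Nash equilibria with uncertain coupled constraints: optimal accuracy for any number of players

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study $N$-player games with a linear coupled constraint whose parameters lie in general compact convex subsets of $\mathbb R^n$, with $n\ge2$ fixed. Each set is known only through $k$ samples drawn before the payoffs are given. The equilibrium computed from inscribed polyhedrons may be infeasible, and tightening the constraint costs an error of order $\min\{1,Nk^{-2/(n-1)}\}$. We consider strongly monotone games with Lipschitz payoffs and a Slater margin proportional to $N$. If the pseudo-gradient is also Lipschitz, with constants controlled uniformly in $N$, and each player's samples may depend on her own action set, we obtain a feasible ε-generalized Nash equilibrium with $\varepsilon=O(k^{-2/(n-1)})$, independently of $N$. Without these two conditions, a randomized method with $k$ expected samples per player and any fixed success probability below one reduces the factor $N$ to $\sqrt N$ for $n\le4$, to $\sqrt N\ln N$ for $n=5$, and to $N^{1-2/(n-1)}$ for $n\ge6$. For errors below a constant, each rate is optimal in its sampling model, except possibly for the logarithm. Both methods are distributed.

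**Keywords:** Distributed algorithm; Generalized Nash equilibrium; Uncertainty; Coupled constraint; Large population

## 1. Introduction

Games with shared resources arise throughout multi-agent systems, and the generalized Nash equilibrium (GNE) is their standard solution concept (Facchinei & Kanzow, 2010). When the shared constraints are known exactly, a variational GNE can be computed over a network by primal-dual methods (Yi & Pavel, 2019).

In applications the constraint parameters are often uncertain, which leads to worst-case formulations in the spirit of Aghassi and Bertsimas (2006). Chen, Ming, Hong, and Yi (2021) allowed general convex uncertainty sets, replaced them by inscribed polyhedrons, and showed that the resulting equilibria approach the worst-case equilibrium. Their main theorem gives no rate. Xu, Chen, and Qi (2022) bounded the error by comparison functions of a sum, over all players, of angular approximation errors. Fochesato, Fabiani, and Lygeros (2023) treated polyhedral uncertainty, Pantazis, Fele, and Margellos (2024) gave data-driven probabilistic guarantees, and Peng, Chen, Belgioioso, and Johansson (2026) studied robust Wardrop equilibria in congestion games.

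However, polyhedral approximation has a weakness that no sharper analysis can remove. The errors of the $N$ players add up in the shared constraint. To stay feasible, the players must leave a reserve proportional to $N$, and any single player can profit from the whole reserve (Proposition 1). For a fixed accuracy, each player then needs $N^{(n-1)/2}$ times more vertices.

This motivates us to find the best accuracy in terms of both $N$ and the number $k$ of samples per player. As in Chen et al. (2021), the uncertainty sets are approximated once, before equilibrium seeking starts. Cutting-set methods that keep querying the sets (Mutapcic & Boyd, 2009) use different information, and our lower bounds do not apply to them.

The contributions are as follows. All upper bounds assume strong monotonicity, Lipschitz payoffs and a Slater margin (Assumption 1).

- If the pseudo-gradient is Lipschitz (Assumption 2) and each player may use her own action set when sampling, we construct a feasible ε-GNE with $\varepsilon=O(k^{-2/(n-1)})$. The constant depends on $n$ and on the constants in the assumptions, but not on $N$.
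- Without these two conditions, we give a randomized method whose error grows sublinearly in $N$, with a change of regime at $n=5$.
- We prove matching lower bounds in both sampling models, up to a factor $\ln N$ when $n=5$, for errors below a constant. In the second model, randomization is necessary to beat the factor $N$.

Several tools are classical. The sampling adapts the nets of Dudley (1974) and Bronshtein and Ivanov (1975). The rounding is the Shapley–Folkman argument (Aubin & Ekeland, 1976; Starr, 1969), which Liu, Oudjane, and Wan (2023) used for nonconvex aggregative games. The randomized estimator is multilevel Monte Carlo (Giles, 2008; Rhee & Glynn, 2015), and Heinrich and Sindambiwe (1999) found a similar change of regime in parametric integration. The lower bounds hide local perturbations, as in Novak (1988). The new idea is to move almost all players to actions whose worst-case consumption is known exactly, at only a second-order cost in payoff.

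Section 2 collects preliminaries and Section 3 formulates the problem. Section 4 presents the approximation results, Section 5 gives the distributed algorithm, and Section 6 concludes.

## 2. Preliminaries

Fix $n\ge2$ and put $d=n-1$. Denote by $\mathbf B$ the unit ball of $\mathbb R^n$. We write $a\lesssim b$ or $a=O(b)$ if $a\le Cb$ with $C$ depending only on $n$. For a profile $\boldsymbol x$, let $\|\boldsymbol x\|_\infty=\max_j\|x_j\|$. For a closed convex set $K$, denote by $P_K$, $\mathcal N_K$ and $\mathcal T_K$ its projection map, normal cone and tangent cone.

The support function of a compact convex set $U\subseteq\mathbf B$ is $h_U(x)=\max_{a\in U}a^{\rm T}x$. It is convex, positively homogeneous and 1-Lipschitz, and its subgradients at $x$ are the maximizers.

By a standard packing of the sphere, for every integer $M\ge2$ there are unit vectors $e_1,\dots,e_M$ and a number $\eta$ with $M^{-2/d}\lesssim\eta\le1/4$ such that the caps
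$$C_m=\{a\in\mathbf B:a^{\rm T}e_m\ge1-\eta\}\tag{1}$$
are pairwise disjoint.

We also use a result of Erdős (1945). If $v_1,\dots,v_l\ge\kappa>0$ and the $\xi_i$ are independent fair bits, then $\sum_i\xi_iv_i$ falls in a given half-open interval of length $\kappa$ with probability at most $l^{-1/2}$.

## 3. Problem formulation

Player $i\in\{1,\dots,N\}$ has an action set $\Omega_i$, an uncertainty set $\mathcal U_i$ and a cost $J_i$. Put $\boldsymbol\Omega=\prod_i\Omega_i$ and $h_i=h_{\mathcal U_i}$. The constraint $\sum_ja_j^{\rm T}x_j\le b_0$ must hold for all $a_j\in\mathcal U_j$, so player $i$ solves
$$\min_{x_i\in\Omega_i}J_i(x_i,\boldsymbol x_{-i})\quad\text{s.t.}\quad\sigma(\boldsymbol x):=b_0-\sum_{j=1}^Nh_j(x_j)\ge0.\tag{2}$$
We call $\sigma$ the slack, and we call $\boldsymbol x\in\boldsymbol\Omega$ feasible if $\sigma(\boldsymbol x)\ge0$.

**Definition 1.** A feasible profile $\boldsymbol x$ is an ε-GNE if $J_i(\boldsymbol x)\le J_i(y,\boldsymbol x_{-i})+\varepsilon$ for every $i$ and every $y$ such that $(y,\boldsymbol x_{-i})$ is feasible.

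Let $F_i=\nabla_{x_i}J_i$ and $F=col\{F_1,\dots,F_N\}$.

**Assumption 1.**

- $\Omega_i$ and $\mathcal U_i$ are nonempty compact convex subsets of $\mathbf B$.
- On $\boldsymbol\Omega$, the map $F$ is continuous and $\omega$-strongly monotone, $\|F_i\|\le c$, and $|J_i(\boldsymbol x)-J_i(\boldsymbol x')|\le c\|\boldsymbol x-\boldsymbol x'\|_\infty$.
- Some profile in $\boldsymbol\Omega$ has slack at least $sN$, where $s\in(0,1]$.

Apart from the continuity of $F$, these are the hypotheses of Chen et al. (2021), rescaled and with the constants named. Their action sets are necessarily bounded, because the payoffs are Lipschitz and $F$ is strongly monotone. By Facchinei and Pang (2007, Theorem 2.3.3), there is a unique variational GNE $\boldsymbol x^*$, that is, a feasible profile with $F(\boldsymbol x^*)^{\rm T}(\boldsymbol x-\boldsymbol x^*)\ge0$ for all feasible $\boldsymbol x$.

**Assumption 2.** There are $q\ge0$, $L\ge0$ and matrices $Q_j\in\mathbb R^{q\times n}$ such that, for all $i$ and all $\boldsymbol x,\boldsymbol x'\in\boldsymbol\Omega$ with $\sum_jQ_j(x_j-x_j')=0$,
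$$\|F_i(\boldsymbol x)-F_i(\boldsymbol x')\|\le L\|\boldsymbol x-\boldsymbol x'\|_\infty .$$

Every Lipschitz $F$ satisfies this with $q=0$. The matrices $Q_j$ allow strong interaction through an aggregate without making $L$ large (Example 1).

**Assumption 3.** The players communicate over a connected undirected graph. Each player knows her own data and observes the actions on which her gradient depends.

A *sample* of $\mathcal U_i$ is any minimizer over $\mathcal U_i$ of a continuous convex function chosen by player $i$. Nearest points and support points are examples.

A *$k$-sample method* has two phases. First the players draw samples, possibly at random and depending on earlier answers, each drawing at most $k$ in expectation. Then the remaining data of the game are revealed, and a profile is computed with no further access to the $\mathcal U_i$. The game does not depend on the random choices of the method. We distinguish two types.

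- **Type I:** the first phase may use the action sets, but not the payoffs.
- **Type II:** the first phase uses neither.

The next result shows the limitation of the polyhedral equilibrium, even when the budget is tightened.

**Proposition 1.** *Let $\Omega_i=\mathcal U_i=\mathbf B$, $b_0=N/4$, and $J_i=\frac12\|x_i-p_i\|^2$ with $\|p_i\|\le2$. Fix inscribed polyhedrons $R_i\supseteq\frac12\mathbf B$ with at most $k$ vertices, and fix $b'\in(0,b_0]$. Let $\boldsymbol x(p)$ be the variational GNE obtained by replacing $\mathcal U_i$ and $b_0$ with $R_i$ and $b'$. If $b'=b_0$, then $\boldsymbol x(p)$ is infeasible for some $p$. If $\boldsymbol x(p)$ is an ε-GNE of (2) for every $p$, then $\varepsilon\gtrsim\min\{1,Nk^{-2/d}\}$.*

**Proof.** For unit vectors $u_i$, let $r=b'/\sum_ih_{R_i}(u_i)\le1/2$. Let $a_i\in R_i$ maximize $a^{\rm T}u_i$, and set $p_i=ru_i+a_i$. Then $x_i(p)=ru_i$, with multiplier 1, and the true consumption is $Nr$.

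Take $M=k+1$ in (1). Some cap contains no vertex of $R_i$, so we can choose $u_i$ with $h_{R_i}(u_i)\le1-\eta$. Then $Nr\ge b'/(1-\eta)$, and feasibility forces $b'\le(1-\eta)b_0$.

Now choose each $u_i$ to be a vertex of $R_i$. The slack is $b_0-b'\ge\eta N/4$. A player can move outward by $t=\min\{\eta N/4,1/2\}$ and gain $t-t^2/2\ge t/2$. ■

## 4. Problem approximation

Our first method has three steps:

(i) use the samples to find a set of actions on which $h_i$ is known exactly;

(ii) solve a game over mixtures of these actions, with a penalty on their variance;

(iii) round all but $q+1$ of the mixtures to single actions.

We then treat Type II methods and the lower bounds. Step (i) rests on the following lemma, proved in Appendix A.

**Lemma 1.** *Let $\Omega,U\subseteq\mathbf B$ be nonempty, compact and convex, and let $\delta\in(0,1]$.*

*(a) $O(\delta^{-d/2})$ nearest-point samples, chosen without reference to $\Omega$, span an inscribed polyhedron $R$ with $0\le h_U-h_R\le\delta$ on $\mathbf B$.*

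*(b) $O(\delta^{-d/2})$ samples determine a nonempty compact set $T\subseteq\Omega$ and the exact values of $h_U$ on $T$, with the following property. For every function $\varphi(y)=p^{\rm T}y+\gamma h_U(y)+\frac\rho2\|y-y_0\|^2$ with $\gamma,\rho\ge0$ and $y_0\in\mathbf B$,*
$$\min_T\varphi\le\min_\Omega\varphi+\delta(\|p\|+\gamma+\rho).$$

Both of our methods solve an auxiliary game of one form. Player $i$ chooses $z_i$ in a compact convex set $K_i$, one coordinate $t_i$ of $z_i$ represents consumption, and the pseudo-gradient $G$ is continuous and monotone. An *equilibrium* is a pair $(\boldsymbol z,\gamma)$ with $\gamma\ge0$ and
$$z_i\in\operatorname*{argmin}_{z_i'\in K_i}\big\{G_i(\boldsymbol z)^{\rm T}z_i'+\gamma t_i'\big\},\qquad\sum_it_i\le b_0,\qquad\gamma\Big(b_0-\sum_it_i\Big)=0.\tag{3}$$
An equilibrium exists if $\sum_it_i<b_0$ at some point of $\prod_iK_i$. Indeed, the variational inequality on the compact feasible set has a solution, and Slater's condition supplies $\gamma$.

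For step (ii), let $T_i$ be given by Lemma 1(b), put $\rho=\omega/2$, and write $z_i=(x_i,t_i,u_i)$. Take
$$K_i=\operatorname{conv}\big\{(y,h_i(y),\tfrac12\|y\|^2):y\in T_i\big\},\qquad G_i(\boldsymbol z)=\big(F_i(\boldsymbol x)-\rho x_i,\ 0,\ \rho\big).\tag{4}$$
This corresponds to the cost $J_i+\rho(u_i-\frac12\|x_i\|^2)$, whose last term is $\rho/2$ times the variance of the mixture. Since $\rho<\omega$, the map $G$ is monotone.

For step (iii), take an equilibrium and write each $z_i$ as a convex combination, with positive weights, of at most $n+3$ generators in (4). Call the corresponding points $y\in T_i$ *atoms*, and attach to each the vector $(Q_iy,h_i(y))\in\mathbb R^{q+1}$. A player is *mixed* if at least two of her atoms have positive weight.

While there are $q+2$ mixed players, choose two such atoms for each of them. The $q+2$ differences of the attached vectors satisfy a nontrivial linear relation. Transfer weight within the pairs, in proportion to the coefficients of this relation, until some weight vanishes. The weighted sum of all attached vectors is unchanged, and the number of positive weights decreases.

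The process ends with at most $q+1$ mixed players. Each player then plays the mean of her final mixture. We call the result the *rounded profile*.

**Theorem 1.** *There is a constant $C_n$ with the following property. Let Assumptions 1 and 2 hold, and let $\delta=C_nk^{-2/d}\le s/2$. Then each $T_i$ is obtained deterministically from at most $k$ samples, using only $\Omega_i$ and $\mathcal U_i$, and game (4) has an equilibrium. Every rounded profile $\boldsymbol x$ is an ε-GNE of (2), with*
$$\varepsilon=\Big[q+2+4\Big(1+\frac{2L}{\omega}\Big)^2\Big]\Delta,\qquad\Delta=\frac{5(c+\omega)}{s}\,\delta .$$
*Moreover, $\frac1N\|\boldsymbol x-\boldsymbol x^*\|^2\le35\Delta/\omega$.*

Before the proof, we record a test for the ε-GNE property.

**Lemma 2.** *Let $\boldsymbol x$ be feasible and $\gamma\ge0$. Suppose that $\gamma\sigma(\boldsymbol x)\le\varepsilon_2$ and*
$$J_i(\boldsymbol x)+\gamma h_i(x_i)\le J_i(y,\boldsymbol x_{-i})+\gamma h_i(y)+\varepsilon_1\quad\text{for all }i\text{ and }y\in\Omega_i .$$
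*Then $\boldsymbol x$ is an $(\varepsilon_1+\varepsilon_2)$-GNE.*

**Proof.** A feasible deviation satisfies $h_i(y)-h_i(x_i)\le\sigma(\boldsymbol x)$. ■

**Proof of Theorem 1.** The sample count follows from Lemma 1(b). That lemma, applied to $\varphi=h_i$, also gives $\bar y_i\in T_i$ with $h_i(\bar y_i)\le\min_{\Omega_i}h_i+\delta$. Hence $\sigma(\bar{\boldsymbol y})\ge sN/2$, and an equilibrium exists. Let $x_i^0$, $t_i$ and $\gamma$ be its actions, consumptions and multiplier. Define
$$\varphi_i(y)=F_i(\boldsymbol x^0)^{\rm T}y+\gamma h_i(y)+\tfrac\rho2\|y-x_i^0\|^2 .$$
At the generator given by $y$, the linear function in (3) equals $\varphi_i(y)$ up to a constant. Thus every atom minimizes $\varphi_i$ on $T_i$. Averaging over the atoms gives
$$F_i(\boldsymbol x^0)^{\rm T}x_i^0+\gamma t_i\le\min_{T_i}\varphi_i.\tag{5}$$

*Step 1: the atoms are nearly optimal and close together.* Bound the right side of (5) by $\varphi_i(\bar y_i)$, sum over $i$, and use $\gamma\sum_it_i=\gamma b_0$. This gives $\gamma sN/2\le N(2c+2\rho)$, so $\gamma\le4(c+\rho)/s$. By Lemma 1(b),
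$$\min_{T_i}\varphi_i\le\min_{\Omega_i}\varphi_i+\Delta.\tag{6}$$
By convexity, every point in the convex hull of the atoms is a $\Delta$-minimizer of $\varphi_i$ on $\Omega_i$. Since $\varphi_i$ is $\rho$-strongly convex, each such point lies within $\sqrt{2\Delta/\rho}$ of the minimizer. Both $x_i^0$ and $x_i$ are such points, so
$$\|\boldsymbol x-\boldsymbol x^0\|_\infty\le D:=\sqrt{8\Delta/\rho}.$$

*Step 2: the slack is small.* Let $t_i'$ be the mean of $h_i$ under the final mixture. The rounding preserves the total, so $\sum_it_i'=\sum_it_i\le b_0$. By convexity $h_i(x_i)\le t_i'$, so $\boldsymbol x$ is feasible.

A player who is not mixed has $h_i(x_i)=t_i'$. For a mixed player, the terms of $\varphi_i$ other than $\gamma h_i$ are convex, so (6) gives
$$\gamma\big(t_i'-h_i(x_i)\big)\le\min_{T_i}\varphi_i-\varphi_i(x_i)\le\Delta .$$
Since $\gamma\sum_it_i'=\gamma b_0$, we obtain $\gamma\sigma(\boldsymbol x)\le(q+1)\Delta$.

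*Step 3: the loss of payoff is of second order.* Fix $y\in\Omega_i$ and put $r=\|y-x_i\|$. From $\varphi_i(x_i)\le\varphi_i(y)+\Delta$ and $\|x_i-x_i^0\|\le D$, we get
$$F_i(\boldsymbol x^0)^{\rm T}(x_i-y)+\gamma\big(h_i(x_i)-h_i(y)\big)\le\Delta+\tfrac\rho2r^2+\rho Dr .$$
The rounding preserves $\sum_jQ_jx_j$, so $\|F_i(\boldsymbol x)-F_i(\boldsymbol x^0)\|\le LD$ by Assumption 2. Strong monotonicity makes $J_i(\cdot,\boldsymbol x_{-i})$ strongly convex with modulus $\omega=2\rho$. Therefore
$$\begin{aligned}J_i(\boldsymbol x)-J_i(y,\boldsymbol x_{-i})+\gamma\big(h_i(x_i)-h_i(y)\big)&\le\Delta+(L+\rho)Dr-\tfrac\rho2r^2\\&\le\Delta+4(1+L/\rho)^2\Delta .\end{aligned}$$
Lemma 2 and Step 2 give the stated ε.

*Step 4: distance to $\boldsymbol x^*$.* By (5) and (6), the left side of (5) is at most $\varphi_i(x_i^*)+\Delta$. Summing over $i$ and using $\gamma\sigma(\boldsymbol x^*)\ge0$ gives
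$$F(\boldsymbol x^0)^{\rm T}(\boldsymbol x^0-\boldsymbol x^*)\le N\Delta+\tfrac\omega4\|\boldsymbol x^0-\boldsymbol x^*\|^2 .$$
The profile $\boldsymbol x^0$ is feasible, because $h_i(x_i^0)\le t_i$. Hence the left side is at least $\omega\|\boldsymbol x^0-\boldsymbol x^*\|^2$, and $\|\boldsymbol x^0-\boldsymbol x^*\|^2\le4N\Delta/(3\omega)$. Together with $D^2=16\Delta/\omega$, this proves the last claim. ■

We now drop Assumption 2 and require the samples to depend on the uncertainty sets alone. The players may then be unable to reach actions with known consumption, but they can make their errors cancel. Define
$$\Lambda_N=\begin{cases}\sqrt N,&n\le4,\\ \sqrt N\ln N,&n=5,\\ N^{1-2/(n-1)},&n\ge6.\end{cases}$$

**Theorem 2.** *Let $N\ge2$, $\beta\in(0,1)$ and $k\ge C_n'(s\sqrt\beta)^{-d/2}$, where $C_n'$ is a suitable constant. There is a randomized $k$-sample method of Type II that, for every game satisfying Assumption 1, returns an ε-GNE with probability at least $1-\beta$, where*
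$$\varepsilon\lesssim\frac{c}{s^2\sqrt\beta}\,\Lambda_N\,k^{-2/d}.$$

**Proof.** *Step 1: sampling.* Let $\delta$ be a large constant multiple of $k^{-2/d}$. Let $h_i^l$ be the support function of the polyhedron in Lemma 1(a) with accuracy $\delta4^{-l}$. Put
$$\ell=\Big\lceil\frac{\log_2N}{\max\{d,4\}}\Big\rceil,\qquad Z=\sum_{l=1}^\ell2^{l(d-4)/2},\qquad\pi_l=\frac{2^{-l(d+4)/2}}{Z}\le1 .$$
Let $\chi_{il}$ be independent Bernoulli variables with means $\pi_l$. Player $i$ always samples level 0, and she samples levels $l-1$ and $l$ if $\chi_{il}=1$. Since $\sum_l\pi_l2^{ld}=1$, her expected number of samples is $O(\delta^{-d/2})$, hence at most $k$. She forms
$$\hat h_i=h_i^0+\sum_{l=1}^\ell\frac{\chi_{il}}{\pi_l}\big(h_i^l-h_i^{l-1}\big).$$
At each fixed point of $\mathbf B$, this estimator has mean $h_i^\ell$ and variance at most $\sum_l(\delta4^{1-l})^2/\pi_l=16\delta^2Z^2$. Set
$$E=N\delta4^{-\ell}+8\delta Z\sqrt{2N/\beta},\qquad\tau=\frac{2(N\delta+2E)}{sN}.$$
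We have $Z\lesssim1$ for $d\le3$, $Z=\ell$ for $d=4$, and $Z\lesssim N^{1/2-2/d}$ for $d\ge5$. Thus $E\lesssim\Lambda_N\delta/\sqrt\beta$ and $\tau\lesssim\delta/(s\sqrt\beta)$. The condition on $k$ ensures that $\tau\le1$ and $\delta\le s/2$.

*Step 2: candidate profiles.* Solve (3) with
$$K_i=\{(x_i,t_i):x_i\in\Omega_i,\ h_i^0(x_i)\le t_i\le1\},\qquad G_i=(F_i,0),\tag{7}$$
and call the resulting actions $\boldsymbol x^0$. Comparison with the Slater point gives $\gamma\le2c/s$. By convexity of $J_i$ in $x_i$,
$$J_i(\boldsymbol x^0)+\gamma h_i(x_i^0)\le J_i(y,\boldsymbol x^0_{-i})+\gamma h_i(y)+\gamma\delta\quad\text{for all }y\in\Omega_i.\tag{8}$$
Also $\sigma(\boldsymbol x^0)\ge-N\delta$. If $\gamma>0$, then $\sum_ih_i^0(x_i^0)=b_0$, and so $\sigma(\boldsymbol x^0)\le0$.

Let $\bar x_i$ minimize $h_i^0$ on $\Omega_i$, so that $\sigma(\bar{\boldsymbol x})\ge sN/2$. Put $\boldsymbol x^1=(1-\tau)\boldsymbol x^0+\tau\bar{\boldsymbol x}$. Concavity of $\sigma$ gives $\sigma(\boldsymbol x^1)\ge2E$. For $0\le m\le N$, let $\boldsymbol x^{(m)}$ use $x_i^1$ for $i\le m$ and $x_i^0$ for $i>m$. These profiles do not depend on the $\chi_{il}$.

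*Step 3: selection.* Let $\hat\sigma=b_0-\sum_i\hat h_i$. Apply Kolmogorov's maximal inequality to the partial sums of the centered variables $\hat h_i(x_i^1)$, and to those of the centered variables $\hat h_i(x_i^0)$ in reverse order. Each maximum exceeds $4\delta Z\sqrt{2N/\beta}$ with probability at most $\beta/2$. The total bias is at most $N\delta4^{-\ell}$. Hence, with probability at least $1-\beta$,
$$|\hat\sigma(\boldsymbol x^{(m)})-\sigma(\boldsymbol x^{(m)})|\le E\quad\text{for all }m.$$

The method returns $\boldsymbol x=\boldsymbol x^{(m)}$ for the least $m$ with $\hat\sigma(\boldsymbol x^{(m)})\ge E$, and returns $\boldsymbol x^1$ if there is none. On the above event, $m=N$ qualifies and $\boldsymbol x$ is feasible.

If $m\ge1$, then $\sigma(\boldsymbol x^{(m-1)})<2E$, and so $\sigma(\boldsymbol x)\le2E+2\tau$. If $m=0$, then $\gamma\sigma(\boldsymbol x)=0$. Finally, $\|\boldsymbol x-\boldsymbol x^0\|_\infty\le2\tau$, so (8) holds at $\boldsymbol x$ with the additional error $4c\tau+2\gamma\tau$. Lemma 2 gives
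$$\varepsilon=\gamma\delta+4c\tau+4\gamma\tau+2\gamma E,$$
which is of the stated order. ■

**Remark 1.** Solving (7) with the budget $b_0-N\delta$ is a deterministic Type II method. For $\delta\le s/2$, its multiplier is at most $4c/s$ and $0\le\gamma\sigma\le\gamma N\delta$. By (8) and Lemma 2, it achieves $\varepsilon\le4c(N+1)\delta/s$.

The following lower bounds, proved in Appendix B, hold even for centralized methods.

**Theorem 3.** *Fix integers $N,k\ge1$. Suppose that a $k$-sample method returns an ε-GNE with probability at least $2/3$ for every $N$-player game satisfying Assumptions 1 and 2 with $c=3$, $s=1/2$, $\omega=L=1$ and $q=0$.*

*(a) For either type, $\varepsilon\gtrsim k^{-2/d}$.*

*(b) For Type II, $\varepsilon\gtrsim\min\big\{1,\ \max\{N^{1/2},N^{1-2/d}\}\,k^{-2/d}\big\}$.*

*(c) For deterministic methods of Type II, $\varepsilon\gtrsim\min\{1,Nk^{-2/d}\}$.*

Table 1 summarizes the results.

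**Table 1.** Optimal factor multiplying $k^{-2/(n-1)}$, for fixed game constants and errors below a constant.

| Method | $n\le4$ | $n=5$ | $n\ge6$ |
|---|---|---|---|
| Type II, deterministic | $N$ | $N$ | $N$ |
| Type II, randomized | $\sqrt N$ | between $\sqrt N$ and $\sqrt N\ln N$ | $N^{1-2/(n-1)}$ |
| Type I, with Assumption 2 | $1$ | $1$ | $1$ |

## 5. Distributed algorithm and analysis

In this section, we compute an equilibrium (3) for either (4) or (7), and we carry out the final step over the network. The dynamics are those of Chen et al. (2021), without equality multipliers. We add time averaging because $G$ is only monotone.

Let $[\alpha_{ij}]$ be the adjacency matrix and $\mathcal L$ the Laplacian. Split the budget as $b_0=\sum_ib_i$, and let $A_i$ be the row vector with $A_iz_i=t_i$.

**Algorithm 1** (for each player $i$)

*Initialization:* $z_i(0)\in K_i$, $\nu_i(0)\in\mathbb R$, $\gamma_i(0)\ge0$.

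*Dynamics:*
$$\begin{aligned}\dot z_i&=P_{\mathcal T_{K_i}(z_i)}\big(-G_i(\boldsymbol z)-A_i^{\rm T}\gamma_i\big),\\ \dot\nu_i&=\textstyle\sum_j\alpha_{ij}(\gamma_i-\gamma_j),\\ \dot\gamma_i&=P_{\mathcal T_{\mathbb R_+}(\gamma_i)}\Big(A_iz_i-b_i-\textstyle\sum_j\alpha_{ij}(\gamma_i-\gamma_j+\nu_i-\nu_j)\Big).\end{aligned}$$

*Output:* the time averages of $z_i$ and $\gamma_i$.

**Theorem 4.** *Under Assumptions 1 and 3, with $\delta\le s/2$, the output of Algorithm 1 for (4) or (7) converges to an equilibrium (3). Given this limit and a spanning tree, the rounding in Theorem 1 and the selection in Theorem 2 take a number of communication rounds proportional to the depth of the tree.*

**Proof.** Let $w=(\boldsymbol z,\boldsymbol\nu,\boldsymbol\gamma)$, $W=\prod_iK_i\times\mathbb R^N\times\mathbb R_+^N$, $\boldsymbol A=Diag(A_1,\dots,A_N)$ and
$$\Phi(w)=\big(G(\boldsymbol z)+\boldsymbol A^{\rm T}\boldsymbol\gamma,\ -\mathcal L\boldsymbol\gamma,\ \boldsymbol b-\boldsymbol A\boldsymbol z+\mathcal L\boldsymbol\gamma+\mathcal L\boldsymbol\nu\big).$$
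Apart from $G$ and a constant, $\Phi$ consists of a skew-symmetric part and a positive semidefinite part. It is therefore continuous and monotone on $W$, and $\Phi+\mathcal N_W$ is maximal monotone (Rockafellar, 1970).

The inclusion $\dot w\in-(\Phi+\mathcal N_W)(w)$ thus has a unique solution, whose right derivative is the element of least norm (Brezis, 1973). This solution is the trajectory of Algorithm 1. If a maximal monotone operator on a Euclidean space has a zero, then the time averages of each such trajectory converge to a zero (Baillon & Brezis, 1976).

It remains to identify the zeros. At a zero, $\mathcal L\boldsymbol\gamma=0$, so $\boldsymbol\gamma=\gamma\mathbf 1_N$. The first block gives the minimization in (3), and summing the last block gives the other two conditions.

Conversely, take an equilibrium (3), which exists by Section 4. Choose $\boldsymbol\nu$ such that $\mathcal L\boldsymbol\nu$ is the component of $\boldsymbol A\boldsymbol z-\boldsymbol b$ orthogonal to $\mathbf 1_N$. Then $(\boldsymbol z,\boldsymbol\nu,\gamma\mathbf 1_N)$ is a zero.

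For the rounding, each node takes its own mixture and those received from its children. It reduces them until at most $q+1$ are mixed, and sends the weights and attached vectors of these to its parent. The final weights are then sent back down the tree.

For the selection, number the players in depth-first order. The required partial sums and the least index $m$ are obtained by a constant number of passes along the tree. ■

**Example 1.** Consider the payoffs in the example of Chen et al. (2021), divided by $N$, on action sets in $\mathbf B$:
$$J_i=\frac1N\Big(\frac12\|x_i\|^2+x_i^{\rm T}\sum_jx_j-p_i^{\rm T}x_i\Big),\qquad\|p_i\|\le N .$$
Here $F_i=(2x_i+\sum_jx_j-p_i)/N$, so we may take $c=4$ and $\omega=2/N$. With $Q_j=I_n$, Assumption 2 holds with $q=n$ and $L=2/N$. Hence $L/\omega=1$.

For arbitrary compact convex uncertainty sets in $\mathbf B$ with Slater margin $sN$, Theorem 1 gives $\varepsilon\lesssim s^{-1}k^{-2/(n-1)}$ for every $N$, once $\delta\le s/2$. At most $n+1$ players take an action whose worst-case consumption is not known exactly.

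## 6. Conclusion

We have determined how the accuracy of ε-GNE seeking with pre-sampled uncertainty sets depends on the number of players, up to a logarithm when $n=5$. Under Assumptions 1 and 2, samples adapted to each player's own action set remove the dependence on $N$. For samples that depend on the uncertainty sets alone, randomization reduces this dependence but cannot remove it.

Two questions remain open. One is the exact order for $n=5$. The other is whether Theorem 2 holds with a sure bound, rather than an expected bound, on each player's number of samples.

## Appendix A. Proof of Lemma 1

Write $h=h_U$ and $r=\sqrt\delta/3$. Let $\mathcal W$ be an $r$-net of the sphere of radius 4, with $O(r^{-d})$ points.

*Step 1: directions.* For each $w'\in\mathcal W$, sample $a'=P_U(w')$ and put $e'=(w'-a')/\|w'-a'\|$. Then $h(te')=t\,a'^{\rm T}e'$ for all $t\ge0$.

Let $e$ be a unit vector, and let $a\in U$ satisfy $a^{\rm T}e=h(e)$. Choose $\mu\ge3$ such that $w=a+\mu e$ has norm 4, and choose $w'\in\mathcal W$ within distance $r$ of $w$. We have $P_U(w)=a$, and both $P_U$ and $I-P_U$ are nonexpansive. Hence $\|a-a'\|\le r$ and $\|e-e'\|\le r$.

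The two nonnegative numbers $h(e)-a'^{\rm T}e$ and $h(e')-a^{\rm T}e'$ add up to $(a-a')^{\rm T}(e-e')$. Therefore
$$h(e)-a'^{\rm T}e\le r^2,\qquad h(e')-a^{\rm T}e'\le r^2.\tag{A.1}$$
The first inequality proves (a).

*Step 2: boundary actions.* For each $w'\in\mathcal W$, also sample a maximizer $a''$ over $U$ of the concave function
$$a\mapsto\min_{x\in\Omega}\big\{a^{\rm T}x+\tfrac12\|x-w'\|^2\big\}.$$
Its gradient at $a''$ is $x'=P_\Omega(w'-a'')$. Hence $h(x')=a''^{\rm T}x'$, and $\nu'=w'-a''-x'$ belongs to $\mathcal N_\Omega(x')$.

Let $T$ consist of these points $x'$ and of the intersections of $\Omega$ with the rays $\mathbb R_+e'$ from Step 1. Then $h$ is known exactly on $T$.

For $a\in U$, put $g_a(y)=h(y)-a^{\rm T}y\ge0$. We claim that if $y\in\Omega$ has a unit normal $\nu_0\in\mathcal N_\Omega(y)$ and $g_a(y)\le r^2$, then some $x'\in T$ satisfies
$$\|y-x'\|\le2r,\qquad g_a(x')\le2r^2,\qquad\nu_0^{\rm T}(y-x')\le r^2.\tag{A.2}$$

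Since $\|y+a\|\le2$, there is $\mu\ge2$ such that $w=y+a+\mu\nu_0$ has norm 4. Take $w'\in\mathcal W$ within distance $r$ of $w$, with its $x'$, $a''$ and $\nu'$. Then
$$\begin{aligned}(w-w')^{\rm T}(y-x')={}&\|y-x'\|^2+g_a(x')-g_a(y)+g_{a''}(y)\\&+\mu\nu_0^{\rm T}(y-x')+\nu'^{\rm T}(x'-y).\end{aligned}$$
Every term on the right except $-g_a(y)$ is nonnegative. Hence
$$\|y-x'\|^2+g_a(x')+2\nu_0^{\rm T}(y-x')\le r\|y-x'\|+r^2,$$
which implies (A.2).

*Step 3: proof of (b).* Let $x$ minimize $\varphi$ on $\Omega$. There is $a\in U$ with $g_a(x)=0$ such that
$$\nu=-p-\gamma a-\rho(x-y_0)\in\mathcal N_\Omega(x).$$
We find $x'\in T$ with
$$\|x-x'\|\le3r,\qquad g_a(x')\le2r^2,\qquad\nu^{\rm T}(x-x')\le r^2\|\nu\| .$$

If $\nu\ne0$, apply (A.2) with $y=x$ and $\nu_0=\nu/\|\nu\|$. If $\nu=0$ and $x=0$, take $x'=0$.

In the remaining case, apply Step 1 to $e=x/\|x\|$ and put $\tilde x=\|x\|e'$. Then $\|\tilde x-x\|\le r$, and $g_a(\tilde x)\le r^2$ by (A.1). If $\tilde x\in\Omega$, take $x'=\tilde x$. Otherwise, let $y$ be the last point of the segment $[x,\tilde x]$ in $\Omega$. It is a boundary point, so it has a unit normal, and $g_a(y)\le r^2$ by convexity. Now apply (A.2).

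Finally, $\|\nu\|\le\|p\|+\gamma+2\rho$, and so
$$\varphi(x')-\varphi(x)=\nu^{\rm T}(x-x')+\gamma g_a(x')+\tfrac\rho2\|x'-x\|^2\le9r^2(\|p\|+\gamma+\rho).\qquad■$$

## Appendix B. Proof of Theorem 3

We may assume that $\varepsilon\le10^{-3}$.

*Step 1: the instances.* With the caps (1) and $\xi\in\{0,1\}^M$, put
$$U(\xi)=\{a\in\mathbf B:a^{\rm T}e_m\le1-\xi_m\eta\ \text{ for all }m\}.$$
This set contains $\frac34\mathbf B$ and the points $(1-\xi_m\eta)e_m$. Its support function at $e_m$ equals $1-\xi_m\eta$.

Samples can be returned so that each depends on at most one bit. For a query $\psi$, fix a minimizer $b$ of $\psi$ over $\mathbf B$. If $b\in C_m$, say that the query *inspects* bit $m$. If $b\in U(\xi)$, return $b$. Otherwise, return a fixed minimizer of $\psi$ over the flat face of $C_m$. This point minimizes $\psi$ over $U(\xi)$, because the face lies in $U(\xi)$ and every segment from $U(\xi)$ to $b$ meets it.

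Take $\mathcal U_i=U(\xi^i)$, $b_0=N/2$ and $J_i=\frac12\|x_i-2e_m\|^2$. Take $\Omega_i=\mathbf B$ in (a), and $\Omega_i=[0,1]e_m$ in (b) and (c). The assumptions hold with the stated constants, and in each case the first phase does not know $m$.

*Step 2: properties of an ε-GNE $\boldsymbol x$.* Feasibility gives $\sum_i\|x_i\|\le2N/3$, so some player has $\|x_j\|\le2/3$. She can move toward $2e_m$ by $\min\{\sigma(\boldsymbol x),1/3\}$ and gain at least that amount. Hence
$$0\le\sigma(\boldsymbol x)\le\varepsilon.\tag{B.1}$$

Put $r_i=\max\{e_m^{\rm T}x_i,0\}$. Deviating to $r_ie_m$ does not increase consumption, and it gains at least $\frac12\|x_i-r_ie_m\|^2$. Thus
$$\|x_i-r_ie_m\|\le\sqrt{2\varepsilon}.\tag{B.2}$$
It follows that $\sum_ir_i\ge N/2-\varepsilon-N\sqrt{2\varepsilon}\ge0.45N$.

Let $I$ be the set of players who never inspect their bit $m$. If $|I|\ge3N/4$, then
$$\sum_{i\in I}r_i\ge N/5,\qquad\big|\{i\in I:r_i\ge1/8\}\big|\ge N/14.\tag{B.3}$$

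Now take $M=16k$, let all bits be independent and fair, and let $m$ be uniform and independent of them. By Markov's inequality, $|I|\ge3N/4$ with probability at least $3/4$.

Condition on such an outcome, on $m$, on the method's random choices and on all inspected bits. The output is then fixed, and the other bits remain independent and fair. We may assume (B.3), since otherwise the method fails. If the conditional success probability is at most $1/2$, then the overall success probability is at most $5/8<2/3$, which is a contradiction.

*Step 3: proof of (a).* Suppose that $\varepsilon\le\eta/1024$. Choose $i\in I$ with $r_i\ge1/8$, and fix all bits except $\xi^i_m$. Suppose that $\boldsymbol x$ is an ε-GNE for both values of this bit.

For $\xi_m^i=0$ we have $h_i(x_i)\ge r_i$. For $\xi^i_m=1$, any $a\in\mathcal U_i$ has $u:=1-a^{\rm T}e_m\ge\eta$. Its component orthogonal to $e_m$ has norm at most $\sqrt{2u}\le u\sqrt{2/\eta}$. By (B.2),
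$$a^{\rm T}x_i\le r_i-u\big(r_i-2\sqrt{\varepsilon/\eta}\big)\le r_i-\eta/16 .$$
The two slacks therefore differ by at least $\eta/16>\varepsilon$, contradicting (B.1). So the conditional success probability is at most $1/2$. Hence $\varepsilon>\eta/1024\gtrsim k^{-2/d}$.

*Step 4: proof of (b).* Here $x_i=r_ie_m$ and
$$\sigma(\boldsymbol x)=N/2-\sum_ir_i+\eta\sum_ir_i\xi_m^i .$$
By (B.1), (B.3) and the bound of Erdős, the conditional success probability is at most $(1+8\varepsilon/\eta)\sqrt{14/N}$. This is at most $1/2$ if $N\ge224$ and $\varepsilon\le\eta\sqrt N/120$. For $N<224$, part (a) applies. Thus $\varepsilon\gtrsim\min\{1,\sqrt Nk^{-2/d}\}$.

For the other term, take $M=16Nk$ and give all players the same random $\xi$. With probability at least $15/16$, nobody inspects bit $m$. An output that is feasible for $\xi_m=0$ has slack at least $\eta N/2$ for $\xi_m=1$. If $\varepsilon<\eta N/2$, the success probability is therefore at most $17/32<2/3$. Hence $\varepsilon\gtrsim\min\{1,N(Nk)^{-2/d}\}$.

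*Step 5: proof of (c).* Take $M=16k$ and run the first phase with all bits equal to zero. Some $m$ is inspected by at most $N/16$ players, so (B.3) holds for the corresponding game. Setting $\xi^i_m=1$ for all $i\in I$ leaves the output unchanged and increases the slack by at least $\eta N/5$. By (B.1), $\varepsilon\ge\eta N/5$. ■
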